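\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\sK}{\mathsf K}
\newcommand{\sT}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}

\title{Sharp orders of time discretization for nondegenerate nonlinear filtering problems with L\'evy process observations and nonsmooth coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Zakai equation of a diffusion observed through correlated Wiener noise and a point process. The drift, the sensor function and the jump intensity are bounded and have smoothness $\beta\ge0$ in the state variable. We assume that the equation is strongly parabolic, that the diffusion coefficient has smoothness $1+\beta$, and that the coefficients depend smoothly on the observation. We construct a scheme that uses iterated integrals of the observations up to a length $m>1+2\beta$. At positive times it approximates the density with order $(1+\beta)/2$, for every square integrable initial density. It approximates conditional expectations of smooth bounded functions with order $1/2+\beta$, if the initial density lies in a weighted $H^\beta$ space. For piecewise Lipschitz coefficients with jumps across finitely many hyperplanes, these orders are $3/4$ and $1$. For every $\beta$, both orders are optimal in the worst case over a H\"older ball, among all methods that use iterated integrals of bounded length on a uniform grid.
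\end{abstract}

\noindent\textbf{Keywords:} nonlinear filter, Zakai equation, discontinuous coefficients, convergence order, lower bound

\section{Introduction}

Nonlinear filtering recovers the conditional law of a hidden state from noisy observations. In applications such as credit risk, the observations consist of a diffusion and a counting process \cite{FSX}. The unnormalized conditional density then solves a Zakai equation with Wiener and Poisson noise, and correlation between signal and observation puts a gradient in the noise term. Switching dynamics, quantized sensors and threshold intensities lead to coefficients that are not smooth. It is natural to ask how the attainable accuracy of a time discretization depends on their smoothness.

The closest work is that of Zhang, Zou, Chai and Cao \cite{ZZCC}, who state half-order convergence of a splitting-up scheme for this model. A fully discrete half-order scheme is studied in \cite{ZZCC2}. The theorem of \cite{ZZCC} is stated for a bounded continuous drift, sensor and intensity, but its proof uses $H^3$ bounds that these assumptions do not provide; see also the remark ending Section \ref{sec2}. Higher orders are known for continuous observations and more regular coefficients. Picard \cite{Pic} obtained order one for independent noises, and Gy\"ongy and Krylov \cite{GK} obtained order one for splitting-up with gradient noise. Meng, Yau and Zhang \cite{MYZ} analyze a Milstein scheme for correlated noise with a $C^1$ drift and sensor. For independent noises, and without ellipticity, Crisan and Ortiz-Latorre \cite{CO} approximate conditional expectations with any integer order $k$, using a sensor of class $C^{2k+1}$.

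We determine the optimal order for every smoothness $\beta\ge0$. Our standing assumptions are strong parabolicity, bounded coefficients that are smooth in the observation variable, and a diffusion coefficient of smoothness $1+\beta$. There are two contributions.

First, we give a scheme based on iterated integrals of the observations. At positive times it has order $(1+\beta)/2$ in the mean square $L^2$ norm used in \cite{ZZCC}, for $L^2$ initial densities. For conditional expectations of smooth bounded functions it has order $1/2+\beta$, for initial densities in a weighted $H^\beta$ space (Theorem \ref{main} and Corollary \ref{filter}). Thus any positive smoothness gives an order above $1/2$. Order $k$ for conditional expectations needs only $k-1/2$ derivatives of the sensor, and order one is reached with discontinuous coefficients.

Second, we prove that no method using iterated integrals of a fixed maximal length on the uniform grid has a better worst case order (Theorem \ref{lower}). We are not aware of earlier results giving these orders, even for independent noises without jumps.

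Several tools are classical. The scheme is a Wagner--Platen expansion \cite{KP} of a Galerkin equation, as in \cite{GrK}. Dyadic energy and commutator estimates are standard for deterministic equations \cite{BCD}, as is the gain of order in negative norms \cite{Tho}. The lower bound uses conditional variances as in \cite{CC} and a coupling as in \cite{MGY}. The main new step is to show that the exact solution, the numerical solution and the error obey one system of inequalities for their frequency blocks. It yields estimates at fixed times with no loss in the exponent.

Section \ref{sec2} describes the model and its Zakai equation. Section \ref{sec3} gives the a priori estimates. Section \ref{sec4} contains the scheme and its error analysis. Section \ref{sec5} gives examples showing that the orders are sharp.

\section{The filtering model and its Zakai equation}\label{sec2}

\subsection{Model and assumptions}

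On $[0,T]$, consider a signal $X_t\in\R^d$ and an observation $Y_t\in\R^q$ satisfying
\[
dX_t=g(X_t,Y_t)\,dt+\sigma(X_t)\,dw_t,\qquad
dY_t=h(X_t)\,dt+b(Y_t)\,dw_t+\tilde b(Y_t)\,dv_t,
\]
where $w$ and $v$ are independent Wiener processes. We also observe a doubly stochastic Poisson process $Z$ with intensity $\lambda(X_t)$. Let $\mathcal F_t$ be the filtration of $(Y,Z)$, and put $a=\frac12\sigma\sigma^T$ and $D=bb^T+\tilde b\tilde b^T$.

We write $\|\cdot\|_s$ for the norm of $H^s(\R^d)$, and $\|\cdot\|=\|\cdot\|_0$. For noninteger $\beta$, $W^{\beta,\infty}$ is the space of bounded H\"older functions of order $\beta$. Fix a smooth, radially nonincreasing function $\chi$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Let $S_j$ be the Fourier multiplier $\chi(2^{-j}\xi)$, and put $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$.

For $\beta\ge0$, let $\cK^\beta$ consist of the bounded Borel functions $f$ such that
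\[
\|\Delta_j(f\Delta_ku)\|\le L\,2^{-\beta|j-k|}\|\Delta_ku\|\qquad(j,k\ge0,\ u\in L^2).
\]
Its norm is $\|f\|_\infty$ plus the least such $L$. Note that $\cK^0$ contains every bounded Borel function.

\begin{lemma}\label{class}
(i) $W^{\beta,\infty}$ embeds in $\cK^\beta$, and multiplication by a function in $W^{1+\beta,\infty}$ is bounded on $\cK^\beta$.

(ii) Let $f$ be bounded, and $\frac12$-H\"older on each component of the complement of finitely many hyperplanes $H_i$. Then $f\in\cK^{1/2}$.
\end{lemma}

\begin{proof}
Only $|j-k|\ge4$ needs attention. With $n=\max(j,k)$, the Fourier supports give
\begin{equation}\label{support}
\Delta_j(f\Delta_ku)=\Delta_j\big((f-S_{n-4}f)\Delta_ku\big).
\end{equation}
The embedding follows from $\|f-S_lf\|_\infty\le C2^{-\beta l}\|f\|_{W^{\beta,\infty}}$. For a product, insert $\sum_l\Delta_l$ between the two factors and use $\sum_l2^{-(1+\beta)|j-l|}2^{-\beta|l-k|}\le3\cdot2^{-\beta|j-k|}$.

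In (ii), the decay of the kernel of $S_l$ gives, almost everywhere,
\[
|f-S_lf|(x)\le C2^{-l/2}+C\sum_i\big(1+2^l\operatorname{dist}(x,H_i)\big)^{-1}.
\]
By Bernstein's inequality, the $L^2$ norm of $\Delta_ku$ on any hyperplane is at most $C2^{k/2}\|\Delta_ku\|$. Hence $\|(f-S_lf)\Delta_ku\|\le C2^{(k-l)/2}\|\Delta_ku\|$. With \eqref{support} this settles $j\ge k+4$, and duality settles $k\ge j+4$.
\end{proof}

Fix $\beta\ge0$. We use the following assumptions.
\begin{itemize}
\item[\bf H1] $Y_0$ is deterministic. $X_0$ is independent of the noises and has a density $p_0\in L^2$.
\item[\bf H2] $\sigma\in W^{1+\beta,\infty}$, $h,\lambda\in\cK^\beta$, $\inf\lambda>0$, and $b,\tilde b\in C_b^\infty$. The drift $g$ is smooth in $y$, and $\sup_y\|\partial_y^\mu g(\cdot,y)\|_{\cK^\beta}<\infty$ for every multi-index $\mu$, including $\mu=0$.
\item[\bf H3] $D\ge c_0I$ and $\sigma(I-b^TD^{-1}b)\sigma^T\ge c_0I$ for some $c_0>0$.
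\end{itemize}
Assumption H3 is strong parabolicity. It holds whenever $\sigma\sigma^T$ and $\tilde b\tilde b^T$ are uniformly positive definite. The model then has a weak solution by Girsanov's theorem, and we fix one.

Constants $c,C>0$ depend on the dimensions, $T$, $\beta$, the bounds in H2--H3 and the fixed parameters of each statement. They never depend on the step size or on the frequency cut-off.

\subsection{The Zakai equation and its solution}

Under the usual reference measure $\tilde P$, the process $Y$ is a martingale with $d\langle Y\rangle_t=D(Y_t)\,dt$, and $Z$ is an independent standard Poisson process. The filter is $\pi_t=\rho_t/\rho_t(1)$, where $\rho_t$ is the Kallianpur--Striebel measure, and $dP/d\tilde P=\rho_t(1)$ on $\mathcal F_t$. Put
\[
M^0_t=t,\qquad M^i=Y^i\quad(1\le i\le q),\qquad M_t^{q+1}=Z_t-t .
\]
Then $\rho$ is a distributional solution of the Zakai equation
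\begin{equation}\label{zakai}
dp(t)=\sum_{i=0}^{q+1}\cB_i(Y_t)\,p(t-)\,dM_t^i,\qquad p(0)=p_0 ;
\end{equation}
see \cite[Section 2]{ZZCC} and \cite[Chapter 3]{BC}. The derivation does not use continuity of $g$, $h$ or $\lambda$. With $\mathbf b_i$ the $i$th column of $\sigma b^TD^{-1}$, the operators are
\[
\cB_0u=\sum_{k,l}\partial_k\partial_l(a_{kl}u)-\nabla\cdot(gu),\quad
\cB_iu=(D^{-1}h)_iu-\nabla\cdot(\mathbf b_iu),\quad
\cB_{q+1}u=(\lambda-1)u .
\]

Call $\cD=\mathbf b(x,y)\cdot\nabla+f(x,y)$ \emph{admissible} if $\mathbf b$ and $f$, with all their $y$-derivatives, are bounded in $W^{1+\beta,\infty}$ and $\cK^\beta$ respectively. Our estimates use only the following structure.
\begin{itemize}
\item[\bf (S)] $\cB_0=\cD_0+\sum_{l=1}^d\partial_l\cD_l$, and all $\cD_l$ and all $\cB_i$ with $i\ge1$ are admissible. For $l,i\ge1$ their first order parts are $(a\nabla)_l$ and $-\mathbf b_i\cdot\nabla$, where $\mathbf b_{q+1}=0$ and $2a-\sum_{i,k\le q}D_{ik}\mathbf b_i\mathbf b_k^T\ge c_0I$.
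\end{itemize}

For a random function $u$, put $\nn u_s=(\tilde E\|u\|_s^2)^{1/2}$ and $\nn u=\nn u_0$.

\begin{lemma}\label{wp}
Under H1--H3, equation \eqref{zakai} has a unique adapted solution that is c\`adl\`ag in $L^2$ and satisfies $\int_0^T\nn{p}_1^2\,dt<\infty$. It is the density of $\rho$.
\end{lemma}

\begin{proof}
By (S) and Young's inequality,
\begin{equation}\label{coercive}
2\langle\cB_0u,u\rangle+\sum_{i,k=1}^qD_{ik}(\cB_iu,\cB_ku)+\|\cB_{q+1}u\|^2\le-\tfrac{c_0}2\|\nabla u\|^2+C\|u\|^2 .
\end{equation}
A linear equation with bounded operators $H^1\to H^{-1}$ in the drift and $H^1\to L^2$ in the noise, satisfying \eqref{coercive}, has a unique solution in the stated class \cite{Gy}.

To identify it we mollify, as in \cite{KX}. Let $k_\delta$ be the Gaussian kernel of variance $\delta$, and put $\rho^\delta=k_\delta*\rho$. Since $\rho\ge0$, for bounded $f$ and Lipschitz $\mathbf b$ we have
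\[
|k_\delta*(f\rho)|+|k_\delta*\nabla\cdot(\mathbf b\rho)-\mathbf b\cdot\nabla\rho^\delta|\le C\rho^{2\delta},\qquad\|\rho^{2\delta}\|\le\|\rho^\delta\| .
\]
It\^o's formula for $\|\rho^\delta\|^2$, H3 and Gronwall's lemma therefore give $\int_0^T\nn{\rho^\delta}_1^2dt\le C\|p_0\|^2$, uniformly in $\delta$. So $\rho$ has a density in the uniqueness class.
\end{proof}

\noindent\textbf{Remark.} The hypotheses of \cite{ZZCC} allow the second matrix in H3 to vanish, and the half-order bound can then fail. Take $d=q=1$, $g=h=\tilde b=0$, $\sigma=b=\lambda=1$ and $Y_0=0$, so that $p(t)=p_0(\cdot-Y_t)$. The scheme of \cite{ZZCC} is then a Fourier multiplier whose mean square tends to zero as $|\xi|\to\infty$. The norms of its error operators at time $T$, acting on $L^2(0,1)$, are therefore bounded below. By the uniform boundedness principle, the half-order bound fails for some $p_0\in L^2(0,1)$. By linearity it fails for a probability density.

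\section{Frequency cut-off and a priori estimates}\label{sec3}

For a random function $u$, let $\bar u=(\bar u_j)_{j\ge0}$ with $\bar u_j=\nn{\Delta_ju}$. For a nonnegative sequence $x$, put
\[
(\sK x)_j=\sum_k2^{-\beta|j-k|}x_k,\qquad|x|_s=\sum_j2^{sj}x_j,\qquad[x]_s=\sup_j2^{sj}x_j .
\]
Inequalities between sequences or matrices are entrywise. Note that $\nn u_s\le C|\bar u|_s$.

For $J\ge0$, let $\Pi$ be the orthogonal projection onto the frequencies $|\xi|\le2^J$, and put $\cB_i^J=\Pi\cB_i\Pi$. Then $\Delta_j\Pi=0$ for $j>J$, and $\Delta_j(I-\Pi)=0$ for $j<J$.

\subsection{Energy estimate for one frequency block}

\begin{lemma}\label{comm}
If $\cD=\mathbf b\cdot\nabla+f$ is admissible and $u\in H^1$, then
\[
\|\Delta_j\cD u-\mathbf b\cdot\nabla\Delta_ju\|\le C\sum_k2^{-\beta|j-k|}\|\Delta_ku\| .
\]
\end{lemma}

\begin{proof}
Write $u=\sum_k\Delta_ku$. The term $fu$ is covered by the definition of $\cK^\beta$. Since $\mathbf b$ is Lipschitz, the commutator $[\Delta_j,\mathbf b]$ has norm at most $C2^{-j}$ on $L^2$. This bounds $[\Delta_j,\mathbf b]\cdot\nabla\Delta_ku$ for $|j-k|\le3$. For $|j-k|\ge4$ we have $\Delta_j\Delta_k=0$, and \eqref{support} gives the bound $C2^{-(1+\beta)\max(j,k)}2^k\|\Delta_ku\|$.
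\end{proof}

By (S) and Minkowski's inequality it follows that
\begin{equation}\label{op}
2^{-j}(\overline{\cB_0u})_j+\sum_{i\ge1}(\overline{\cB_iu})_j\le C\big(2^j\bar u_j+(\sK\bar u)_j\big).
\end{equation}
The same holds for each $y$-derivative of the $\cB_i$, and $y$ may be random.

\begin{lemma}\label{energy}
Let $u$ and the predictable processes $\Phi^i$ be square integrable with values in $\Pi L^2$, and suppose that
\begin{equation}\label{forced}
du=\sum_{i=0}^{q+1}\big(\cB_i^J(Y_t)u(t-)+\Phi^i(t)\big)\,dM_t^i .
\end{equation}
Define the size of the forcing by $\phi_j=2^{-j}\bar\Phi^0_j+\sum_{i\ge1}\bar\Phi^i_j$. Then $x=\bar u$ satisfies
\begin{equation}\label{system}
\frac d{dt}x_j^2\le-c4^jx_j^2+C(\sK x)_j^2+C\phi_j^2,\qquad0\le j\le J .
\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\|\Delta_ju\|^2$ and take expectations. The projection $\Pi$ disappears from the drift term, and dropping it can only increase the quadratic variation. By Lemma \ref{comm} and (S), the principal terms contribute at most $-c_0\nn{\nabla\Delta_ju}^2$. Since $x_j\le(\sK x)_j$, the remaining terms contribute at most
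\[
C2^jx_j\big((\sK x)_j+\phi_j\big)+C\big((\sK x)_j+\phi_j\big)^2 .
\]
For $j\ge1$, use $\nn{\nabla\Delta_ju}\ge2^{j-1}x_j$ and Young's inequality. For $j=0$, use $x_0\le(\sK x)_0$.
\end{proof}

\subsection{A priori estimates}

Below, a solution of \eqref{system} is a nonnegative sequence $(x_j)_{j\le J}$ whose squares are absolutely continuous in time. Put
\[
\Gamma_s(\tau)=\sum_j2^{(s-1)j}\|\phi_j\|_{L^\infty(\tau,T)} .
\]

\begin{lemma}\label{scalar}
Let $x$ solve \eqref{system}, let $|s|\le\beta$, and let $0\le\tau<\tau'\le T$. Then
\begin{align}
\big\||x|_s\big\|_{L^2(0,T)}&\le C\sum_j2^{(s-1)j}\big(x_j(0)+\|\phi_j\|_{L^2(0,T)}\big),\label{s1}\\
\sup_{[\tau,T]}|x|_s&\le C\big(|x(\tau)|_s+\Gamma_s(\tau)\big),\label{s2}\\
\sup_{[\tau',T]}|x|_s&\le C_{\tau'-\tau}\Big(\big\||x|_{-\beta}\big\|_{L^2(0,T)}+\Gamma_s(\tau)\Big).\label{s3}
\end{align}
\end{lemma}

\begin{proof}
For $|s|\le\beta$ we have $(\sK x)_j\le2^{-sj}|x|_s$. Integrating \eqref{system} from $\tau$ gives
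\begin{equation}\label{duh}
x_j(t)\le F_j(t)+C2^{-sj}\Big(\int_\tau^te^{-c4^j(t-r)}|x(r)|_s^2\,dr\Big)^{1/2},
\end{equation}
where
\[
F_j(t)=e^{-c4^j(t-\tau)/2}x_j(\tau)+C\Big(\int_\tau^te^{-c4^j(t-r)}\phi_j(r)^2\,dr\Big)^{1/2}.
\]
Let $s\le s'\le s+\frac14$. Multiply \eqref{duh} by $2^{s'j}$ and sum. The Cauchy--Schwarz inequality with weights $2^{-j/4}$ and the bound $\sum_j2^je^{-c4^jt}\le Ct^{-1/2}$ give
\begin{equation}\label{volterra}
|x(t)|_{s'}^2\le2|F(t)|_{s'}^2+C\int_\tau^t(t-r)^{-1/2}|x(r)|_s^2\,dr .
\end{equation}
For $s'=s$, iterating this inequality (the singular Gronwall lemma) gives
\begin{equation}\label{gron}
|x(t)|_s^2\le C|F(t)|_s^2+C\int_\tau^t(t-r)^{-1/2}|F(r)|_s^2\,dr .
\end{equation}
For $\tau=0$ we have $\|F_j\|_{L^2(0,T)}\le C2^{-j}(x_j(0)+\|\phi_j\|_{L^2(0,T)})$. Integrating \eqref{gron} and using Minkowski's inequality proves \eqref{s1}. The bound $F_j\le x_j(\tau)+C2^{-j}\|\phi_j\|_{L^\infty(\tau,T)}$ proves \eqref{s2}.

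For \eqref{s3}, choose $\tau_0\in[\tau,(\tau+\tau')/2]$ at which $|x|_{-\beta}^2$ does not exceed its mean over this interval. By \eqref{s2}, the right side of \eqref{s3} bounds $|x|_{-\beta}$ on $[\tau_0,T]$. Choose exponents $-\beta=s_0\le\dots\le s_n=s$ with gaps at most $\frac14$, and equally spaced times $\tau_0<\dots<\tau_n=\tau'$. Inequality \eqref{volterra}, started at $\tau_l$, gives
\[
\sup_{[\tau_{l+1},T]}|x|_{s_{l+1}}\le C_{\tau'-\tau}\sup_{[\tau_l,T]}|x|_{s_l}+C\Gamma_s(\tau).
\]
Applying this $n$ times proves \eqref{s3}.
\end{proof}

\begin{theorem}\label{apriori}
Assume H1--H3. Let $x$ solve \eqref{system} with $\phi=0$ and $x(0)\le\bar p_0$. For $0\le\gamma\le\beta$ and $0<t_*\le T$,
\[
\int_0^T[x]_{1+\gamma}^2\,dt\le C\|p_0\|_\gamma^2,\qquad
\sup_{[t_*,T]}[x]_{1+\beta}\le C_{t_*}\|p_0\|,\qquad
\sup_{[0,T]}[x]_{1+\beta}\le C\|p_0\|_{1+\beta}.
\]
The same bounds hold for $x=\bar p$, where $p$ solves \eqref{zakai}.
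\end{theorem}

\begin{proof}
Take $\tau=0$. We have $|F(t)|_\gamma^2\le Ct^{-1/2}\|p_0\|_\gamma^2$, and by \eqref{gron} the same bound holds for $|x(t)|_\gamma^2$. Splitting the integral at $t/2$ shows that $4^j\int_0^te^{-c4^j(t-r)}r^{-1/2}dr\le Ct^{-1/2}$. So \eqref{duh} with $s=\gamma$ gives
\[
[x(t)]_{1+\gamma}^2\le2\sum_j4^{(1+\gamma)j}e^{-c4^jt}x_j(0)^2+Ct^{-1/2}\|p_0\|_\gamma^2 .
\]
Integration proves the first bound.

By \eqref{s1} and \eqref{s3}, $|x|_\beta\le C_{t_*}\|p_0\|$ on $[t_*/2,T]$. Now \eqref{duh} with $s=\beta$ and $\tau=t_*/2$ proves the second bound. The third follows from \eqref{s2} and \eqref{duh} with $s=\beta$ and $\tau=0$, because $|x(0)|_\beta\le2[x(0)]_{1+\beta}\le C\|p_0\|_{1+\beta}$.

Finally, let $u^J$ solve \eqref{forced} with $\Phi=0$ and $u^J(0)=\Pi p_0$. The three bounds hold for $\overline{u^J}$ by Lemma \ref{energy}. By \eqref{coercive},
\[
\nn{\Pi p(t)-u^J(t)}^2\le C\int_0^T\nn{(I-\Pi)p}_1^2\,dr\longrightarrow0\qquad(J\to\infty).
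\]
Fatou's lemma transfers the bounds to $\bar p$.
\end{proof}

\section{Time discretization and error analysis}\label{sec4}

Let $\kappa=T/N$, $t_r=r\kappa$ and $\eps=\sqrt\kappa$. Fix an integer $m\ge1$ and $\theta\in(0,1]$, and assume $\kappa\le\theta^2$. From now on, $J$ is the largest integer with $2^J\eps\le\theta$.

For a word $\alpha=(\alpha_1,\dots,\alpha_k)$ in the letters $0,\dots,q+1$, let $|\alpha|=k$, and let $n(\alpha)$ be $k$ plus the number of zeros. For $t\in[t_r,t_{r+1}]$ put
\[
I_\alpha^r[f](t)=\int_{t_r<s_1<\dots<s_k\le t}f(s_1-)\,dM^{\alpha_1}_{s_1}\cdots dM^{\alpha_k}_{s_k},\qquad I^r_\alpha=I^r_\alpha[1],\qquad I^r_\emptyset=1 .
\]
Define operators $G_\alpha(y)$ on $\Pi L^2$ by $G_\emptyset=I$ and
\begin{align*}
G_{0\alpha}&=G_\alpha\cB_0^J+\sum_{i,k=1}^qD_{ik}\big((\partial_{y_i}G_\alpha)\cB_k^J+\tfrac12\partial_{y_i}\partial_{y_k}G_\alpha\big),\\
G_{i\alpha}&=G_\alpha\cB_i^J+\partial_{y_i}G_\alpha\quad(1\le i\le q),\qquad G_{(q+1)\alpha}=G_\alpha\cB_{q+1}^J .
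\end{align*}
If $u$ solves \eqref{forced} with $\Phi=0$, It\^o's formula reads
\begin{equation}\label{ito}
d\big(G_\alpha(Y_t)u(t)\big)=\sum_iG_{i\alpha}(Y_t)u(t-)\,dM^i_t .
\end{equation}
The scheme is
\begin{equation}\label{scheme}
U_0=\Pi p_0,\qquad U_{r+1}=\sum_{|\alpha|\le m}I_\alpha^r(t_{r+1})\,G_\alpha(Y_{t_r})U_r .
\end{equation}
If the coefficients do not depend on $y$, then $G_\alpha=\cB^J_{\alpha_k}\cdots\cB^J_{\alpha_1}$. The projections between the factors make these products well defined for discontinuous coefficients. We extend the scheme to a process $U(t)$ by replacing $t_{r+1}$ with $t\in[t_r,t_{r+1}]$.

On the indices $0\le j\le J$, put
\[
\eta_j=2^j\eps\le\theta,\qquad\sT=\operatorname{diag}(\eta)+\eps\sK .
\]
The triangle inequality gives $\sK^2\le(J+1)\sK$, and $\eps(J+1)\le\theta$. Therefore
\begin{equation}\label{alg}
\eps I\le\sT,\qquad\sT^2\le3\theta\,\sT .
\end{equation}

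\begin{lemma}\label{defect}
There is $\theta_0\in(0,1]$, independent of $\kappa$ and $p_0$, such that the following holds for $\theta\le\theta_0$. The process $U$ solves \eqref{forced} with a forcing of size
\begin{equation}\label{def}
\phi(t)\le C\eps^{-1}\sT^{m+1}\bar U(t).
\end{equation}
Moreover, the three bounds of Theorem \ref{apriori} hold for $x=\bar U$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\theta$. For $u\in\Pi L^2$ and every $\mu$, we claim that
\begin{equation}\label{G}
\eps^{n(\alpha)}\,\overline{(\partial_y^\mu G_\alpha)u}\le C\,\sT^{|\alpha|}\bar u,
\end{equation}
with an extra factor $\eta_j$ in the $j$th entry on the right when the last letter of $\alpha$ is $0$. For $|\alpha|=1$ this is \eqref{op}. The general case follows by induction from the recursion for $G_\alpha$ and $\eps I\le\sT$. The extra factor persists because the recursion multiplies on the right. By It\^o's isometry and Minkowski's inequality, we also have
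\begin{equation}\label{I}
\overline{I^r_\alpha[f](t)}\le C\eps^{n(\alpha)}\sup_{[t_r,t_{r+1}]}\bar f .
\end{equation}

Let $\hat u$ solve \eqref{forced} on $[t_r,t_{r+1}]$ with $\Phi=0$ and $\hat u(t_r)=U_r$. Iterating \eqref{ito} gives
\begin{align*}
\hat u-U&=\sum_{|\alpha|=m+1}I^r_\alpha[G_\alpha(Y)\hat u],\\
\cB_i^J(Y)\hat u&=\sum_{|\alpha|<m}I^r_\alpha G_{\alpha i}(Y_{t_r})U_r+\sum_{|\alpha|=m}I^r_\alpha[G_{\alpha i}(Y)\hat u].
\end{align*}
The sum over $|\alpha|<m$ is the coefficient of $dM^i$ in $dU$. So $U$ solves \eqref{forced}, where $\Phi^i$ is the left limit of
\[
\cB_i^J(Y)(\hat u-U)-\sum_{|\alpha|=m}I^r_\alpha[G_{\alpha i}(Y)\hat u].
\]
Let $\hat x$ be the entrywise supremum of $\bar{\hat u}$ over the step. By \eqref{alg}, \eqref{G} and \eqref{I}, we get $\eps\phi\le C\sT^{m+1}\hat x$. For $i=0$ this uses the extra factor $\eta_j$.

The same estimates give
\[
\hat x\le\bar U_r+C\sT\hat x,\qquad\bar U_r\le\bar U(t)+C\sT\bar U_r .
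\]
Apply $\sT$ to both inequalities and use \eqref{alg}. For small $\theta$ this gives $\sT\hat x\le2\sT\bar U_r\le4\sT\bar U(t)$, which proves \eqref{def}.

By \eqref{def} and \eqref{alg}, $\phi_j\le C\theta(2^j\bar U_j+(\sK\bar U)_j)$. For small $\theta$, the term $C\phi_j^2$ in \eqref{system} is thus absorbed by the other two terms. Hence $\bar U$ solves \eqref{system} with $\phi=0$ and modified constants, and Theorem \ref{apriori} applies.
\end{proof}

We write $\eta^s$ for the sequence $(\eta_j^s)_{j\le J}$.

\begin{lemma}\label{powers}
For $s\ge-1-\beta$ with $s\ne\beta$,
\begin{equation}\label{raise}
\sT\eta^s\le C_s(\eta^{s+1}+\eps\eta^\beta).
\end{equation}
If $m>1+2\beta$ and $\delta=\frac12\min(1,m-1-2\beta)$, then
\[
\sT^{m+1}\eta^{-1-\beta}\le C(\eta^{1+\beta+\delta}+\eps\eta^\beta).
\]
\end{lemma}

\begin{proof}
Since $\beta+s\ge-1$,
\[
\eps\sum_{k\le j}2^{-\beta(j-k)}\eta_k^s=\eta_j^{s+1}\sum_{k\le j}2^{-j-(\beta+s)(j-k)}\le2\eta_j^{s+1}.
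\]
The corresponding sum over $k>j$ equals $\eps\eta_j^\beta\sum_{j<k\le J}\eta_k^{s-\beta}$. It is at most $C\eps\eta_j^s\le C\eta_j^{s+1}$ if $s<\beta$, and at most $C\eps\eta_j^\beta$ if $s>\beta$. This proves \eqref{raise}.

Also, $\sT\eta^\beta\le(\theta+\eps(J+1))\eta^\beta\le2\eta^\beta$, so the term $\eps\eta^\beta$ is preserved under iteration. Apply \eqref{raise} $m+1$ times, starting from $s=-1-\beta$. If the exponent $\beta$ occurs, first use $\eta^\beta\le\eta^{\beta-\delta}$. This happens at most once. The final exponent is at least $m-\beta-\delta\ge1+\beta+\delta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume H1--H3 with $\beta\ge0$. Let $m>1+2\beta$, $0<\theta\le\theta_0$, $0\le\gamma\le\beta$ and $0<t_*\le T$. If $p_0\in H^\gamma$, then for all $\kappa\le\theta^2$ the scheme \eqref{scheme} satisfies
\begin{equation}\label{rate}
\max_{t_r\ge t_*}\big(\tilde E\|p(t_r)-U_r\|_{-\gamma}^2\big)^{1/2}\le C\kappa^{(1+\beta+\gamma)/2}\|p_0\|_\gamma .
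\end{equation}
In particular, the order is $(1+\beta)/2$ in $L^2$ for $p_0\in L^2$, and $1/2+\beta$ in $H^{-\beta}$ for $p_0\in H^\beta$. If $p_0\in H^{1+\beta}$, then \eqref{rate} holds with the maximum over all nodes and with $\|p_0\|_{1+\beta}$ on the right.
\end{theorem}

\begin{proof}
The error $e=\Pi p-U$ vanishes at time $0$. It solves \eqref{forced} with forcing $\Pi\cB_i(I-\Pi)p-\Phi^i$, where $\Phi^i$ comes from Lemma \ref{defect}. Let $\phi^e$ be the size of this forcing, and put
\[
\psi_j=2^j\eta_j^{\beta+\delta}+\eta_j^\beta,\qquad
\Theta(t)=\max_{j\le J}\eta_j^{1+\beta}\bar U_j(t)+\sum_{k\ge J}\bar p_k(t).
\]
Since $\bar U\le\Theta\eta^{-1-\beta}$, Lemmas \ref{defect} and \ref{powers} show that $\Phi$ has size at most $C\Theta\psi_j$. By \eqref{op}, the other part of the forcing has size at most
\begin{equation}\label{tail}
C\big(2^J\mathbf 1_{j=J}+2^{-\beta(J-j)}\big)\sum_{k\ge J}\bar p_k .
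\end{equation}
This is also at most $C\Theta\psi_j$, because $\eta_J>\theta/2$. Thus $\phi^e_j\le C\Theta\psi_j$.

For $0\le s\le\beta$ we have
\begin{equation}\label{psi}
\sum_{j\le J}2^{-(s+1)j}\psi_j=\eps^s\sum_{j\le J}\big(\eta_j^{\beta+\delta-s}+2^{-j}\eta_j^{\beta-s}\big)\le C\eps^s,
\end{equation}
and $\Theta\le C\eps^{1+s}([\bar U]_{1+s}+[\bar p]_{1+s})$. Theorem \ref{apriori} and Lemma \ref{defect} therefore give
\[
\|\Theta\|_{L^2(0,T)}\le C\eps^{1+\gamma}\|p_0\|_\gamma,\qquad
\sup_{[t_*/2,T]}\Theta\le C\eps^{1+\beta}\|p_0\| .
\]
Combine the first bound with \eqref{s1} and with \eqref{psi} for $s=\beta$. Combine the second with \eqref{psi} for $s=\gamma$. The result is
\[
\big\||\bar e|_{-\beta}\big\|_{L^2(0,T)}+\Gamma_{-\gamma}(t_*/2)\le C\eps^{1+\beta+\gamma}\|p_0\|_\gamma ,
\]
where $\Gamma$ is formed with $\phi^e$. By \eqref{s3}, the same bound holds for $|\bar e(t)|_{-\gamma}$ when $t\ge t_*$. Finally,
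\[
\nn{(I-\Pi)p(t)}_{-\gamma}\le C\eps^\gamma\Theta(t).
\]
This proves \eqref{rate}.

If $p_0\in H^{1+\beta}$, then $\Theta\le C\eps^{1+\beta}\|p_0\|_{1+\beta}$ on all of $[0,T]$. In that case we use \eqref{s2} with $\tau=0$ in place of \eqref{s3}.
\end{proof}

For $m=1$ the scheme uses only the increments of $Y$ and $Z$, as does the scheme of \cite{ZZCC}. The same argument gives a half-order bound without any $H^3$ regularity.

\begin{proposition}\label{incr}
Assume H1--H3, and let $m=1$, $\theta\le\theta_0$, $\kappa\le\theta^2$ and $t_r\ge t_*>0$. If $\beta>0$, then $\nn{p(t_r)-U_r}\le C\sqrt\kappa\,\|p_0\|$. If $\beta=0$, this holds with an extra factor $1+\log(1/\kappa)$.
\end{proposition}

\begin{proof}
Let $\beta>0$ and $0\le s\le\beta$. By \eqref{raise}, $\sT^2\eta^{-1-s}\le C\eta^{1-s}$. So \eqref{def} and \eqref{tail} give
\[
\phi_j^e\le C\eps2^{(1-s)j}\big([\bar U]_{1+s}+[\bar p]_{1+s}\big).
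\]
Use this with $s=0$ to bound $\||\bar e|_{-\beta}\|_{L^2(0,T)}$ by \eqref{s1}, and with $s=\beta$ to bound $\Gamma_0(t_*/2)$. Both are at most $C\eps\|p_0\|$, and we conclude as before.

If $\beta=0$, then $(\sT^2\eta^{-1})_j\le C(\eta_j+\eps(J+1))$. Hence $\phi_j^e\le C\eps(2^j+J+1)([\bar U]_1+[\bar p]_1)$, and both quantities are at most $C\eps(J+1)\|p_0\|$.
\end{proof}

We next approximate the normalized filter under the original measure $P$. Fix $\nu>d/2$ and put $\omega(x)=(1+|x|^2)^{\nu/2}$. Apply \eqref{scheme} to the operators $\omega\cB_i\omega^{-1}$ and the initial value $\omega p_0$. Call the result $U_r^\omega$, and put $\hat p_r=U_r^\omega/\omega$.

Let $\hat\pi_r=\hat p_r^+/\|\hat p_r^+\|_{L^1}$, or any fixed density if $\hat p_r^+=0$. For bounded $\varphi$, let $\hat\varphi_r$ be the quotient $(\hat p_r,\varphi)/(\hat p_r,1)$ truncated to $[-\|\varphi\|_\infty,\|\varphi\|_\infty]$. Set $\hat\varphi_r=0$ if the denominator is not positive.

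\begin{corollary}\label{filter}
Assume H1--H3. Let $m>1+2\beta$, let $\theta$ be small enough, and let $\kappa\le\theta^2$ and $t_r\ge t_*>0$.

(i) If $\omega p_0\in L^2$, then $E\|\pi_{t_r}-\hat\pi_r\|_{L^1}\le C\kappa^{(1+\beta)/2}\|\omega p_0\|$.

(ii) If $\omega p_0\in H^\beta$, and $\varphi$ is bounded with $\varphi/\omega\in H^\beta$ (for example $\varphi\in C_b^\infty$), then
\[
E|\pi_{t_r}(\varphi)-\hat\varphi_r|\le C_\varphi\,\kappa^{1/2+\beta}\|\omega p_0\|_\beta .
\]
\end{corollary}

\begin{proof}
Conjugation by $\omega$ replaces $\nabla$ with $\nabla-\nabla\log\omega$, and $\nabla\log\omega\in C_b^\infty$. By Lemma \ref{class}(i), this preserves (S). By uniqueness, the conjugated equation has the solution $\omega p$. So Theorem \ref{main} bounds $\omega f$, where $f=p(t_r)-\hat p_r$.

Write $\rho=\rho_{t_r}(1)$. Then
\begin{align*}
\rho\,\|\pi_{t_r}-\hat\pi_r\|_{L^1}&\le2\|f\|_{L^1}\le C\|\omega f\|,\\
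\rho\,|\pi_{t_r}(\varphi)-\hat\varphi_r|&\le2|(f,\varphi)|+4\|\varphi\|_\infty|(f,1)|\le C_\varphi\|\omega f\|_{-\beta}.
\end{align*}
For the second line, treat the cases $(\hat p_r,1)\ge\rho/2$ and $(\hat p_r,1)<\rho/2$ separately, and note that $1/\omega\in H^\beta$. Now take $\tilde E$ and use $dP=\rho\,d\tilde P$ on $\mathcal F_{t_r}$.
\end{proof}

By Lemma \ref{class}(ii), these results apply with $\beta=\frac12$ and $m=3$ when $g(x)$, $h(x)$ and $\lambda(x)$ are bounded and piecewise Lipschitz, with jumps across finitely many hyperplanes, and $\sigma\in W^{3/2,\infty}$. The two orders are then $3/4$ and $1$.

\section{Examples showing that the orders are sharp}\label{sec5}

Take $d=q=1$, $g=b=0$, $\sigma=\sqrt2$ and $\tilde b=\lambda=1$. The Zakai equation becomes
\begin{equation}\label{ex}
dp=\partial_x^2p\,dt+hp\,dY .
\end{equation}
Let $p_0$ be a Schwartz probability density whose Fourier transform is supported in $(-\frac12,\frac12)$. Let $\mathcal G_{m,N}$ be generated by all $I^r_\alpha(t_{r+1})$ with $|\alpha|\le m$ and $r<N$. The approximations of Section \ref{sec4} are $\mathcal G_{m,N}$-measurable, and their error constants are uniform over $\|h\|_{W^{\beta,\infty}}\le1$.

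\begin{theorem}\label{lower}
Let $m\ge1$ and $0\le\gamma\le\beta$. There is $c>0$ such that, for all large $N$,
\begin{align}
\sup_h\inf_V\nn{p(T)-V}_{-\gamma}&\ge c\kappa^{(1+\beta+\gamma)/2},\label{low1}\\
\sup_h\inf_VE|\pi_T(\cos)-V|&\ge c\kappa^{1/2+\beta}.\label{low2}
\end{align}
Here $h$ ranges over smooth functions with $\|h\|_{W^{\beta,\infty}}\le1$, and $V$ over all $\mathcal G_{m,N}$-measurable random variables with values in $H^{-\gamma}$ and $\R$ respectively.
\end{theorem}

The proof needs a lemma about a single step. Let $W$ be a Wiener process on $[0,1]$. Let $\mathbf I\in\R^n$ list the iterated integrals of $(t,W)$ over $[0,1]$ of length at most $m$. Put
\[
L_z=\int_0^1e^{zu}\,dW_u,\qquad Q_z=\int_0^1\!\!\int_0^ue^{-z(u-s)}\,dW_s\,dW_u .
\]

\begin{lemma}\label{nonmeas}
Each of the vectors $(L_1,\dots,L_{n+1})$ and $(Q_1,\dots,Q_{n+1})$ has a component that is not almost surely a function of $\mathbf I$.
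\end{lemma}

\begin{proof}
Let $F$ be either vector, and suppose that $F=f(\mathbf I)$ almost surely. Let $\mathcal V\subset L^2(0,1)$ be spanned by $1$ and $e^{\pm zu}$, $z=1,\dots,n+1$. Condition on the Gaussian coordinates of $W$ orthogonal to $\mathcal V$. Since $\mathbf I$ and $F$ lie in finitely many Wiener chaoses, they become polynomial maps on $\mathcal V$, with $F=f\circ\mathbf I$ almost everywhere.

Near a point where $\nabla\mathbf I$ has maximal rank, there are coordinates in which $\mathbf I$ depends on at most $n$ variables. By Fubini's theorem and continuity, so does $F$. The minors of $\nabla F$ are polynomials, so $\operatorname{rank}\nabla F\le n$ everywhere.

However, the gradients $e^{zu}$ of the $L_z$ are linearly independent. The gradient of $Q_z$ at the constant function $R\in\mathcal V$ is
\[
\frac Rz\big(2-e^{-zu}-e^{-z(1-u)}\big)+O(1),
\]
and these are linearly independent for large $R$. In both cases the rank is $n+1$, a contradiction.
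\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $F$ be the component $L_z$ given by Lemma \ref{nonmeas} when proving \eqref{low1}, and the component $Q_z$ when proving \eqref{low2}. Put $\Xi=F-E[F\mid\mathbf I]$, so that $v_0:=E\Xi^2=E[\Xi F]>0$.

Let $\Xi_r$ be $\Xi$ evaluated on the rescaled path of $Y$ in step $r$, multiplied by the indicator that $Z$ does not jump in that step. On this event $dM^{q+1}=-dt$, so the data of the step are functions of $\mathbf I$. Under $\tilde P$ the steps are independent, and $Z$ is independent of $Y$. Hence the $\Xi_r$ are mutually orthogonal, and
\begin{equation}\label{orth}
\tilde E[\Xi_r\mid\mathcal G_{m,N}]=0,\qquad\tilde E\Xi_r^2\le v_0 .
\end{equation}

Choose
\[
\zeta=\big\lceil\sqrt{z/\kappa}\,\big\rceil,\qquad A=a_0\zeta^{-\beta},\qquad h(x)=A\big(\cos\zeta x+\cos(\zeta+1)x\big).
\]
For small $a_0>0$ we have $\|h\|_{W^{\beta,\infty}}\le1$. The constants below do not depend on $a_0$.

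Let $P_t=e^{t\partial_x^2}$. The chaos expansion of \eqref{ex} is $p=\sum_{l\ge0}u_l$, where
\[
u_0(t)=P_tp_0,\qquad u_{l+1}(t)=\int_0^tP_{t-s}\big(hu_l(s)\big)\,dY_s .
\]
All frequencies of $hu_0$ exceed $\zeta-1$ in modulus, so $\nn{u_1(t)}\le CA\eps$. Also $\nn{u_{l+1}(t)}^2\le4A^2\int_0^t\nn{u_l}^2ds$. Therefore
\begin{equation}\label{rem}
\sum_{l\ge k}\nn{u_l(T)}\le CA^k\eps,\qquad k=1,2,3 .
\end{equation}

\emph{The density.} For $|\xi|<\frac12$, the Fourier transform of $u_1(T)$ at $\zeta+\xi$ is
\[
\frac A2\,\widehat{p_0}(\xi)\int_0^Te^{-(\zeta+\xi)^2(T-s)-\xi^2s}\,dY_s .
\]
Since $\kappa\zeta^2\to z$, its covariance with $\Xi_{N-1}$ is $\frac A2\widehat{p_0}(\xi)\eps(e^{-z-\xi^2T}v_0+o(1))$, uniformly in $\xi$. By \eqref{orth} and \eqref{rem}, every $V$ with finite error satisfies
\[
\sqrt{v_0}\,\nn{p(T)-V}_{-\gamma}\ge\big\|\tilde E[\Xi_{N-1}p(T)]\big\|_{-\gamma}\ge cA\eps^{1+\gamma}-CA^2\eps .
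\]
As $A\le Ca_0\eps^\gamma$, a small fixed $a_0$ gives \eqref{low1}.

\emph{The conditional expectation.} By the choice of $p_0$, the variable $X_0$ is uniform modulo $2\pi$. So $\rho_T(1)$ and $\rho_T(\cos)$ can be computed from \eqref{ex} on the circle with constant initial density, where \eqref{rem} also holds. In $L^2(\tilde P)$ this gives
\begin{equation}\label{circle}
\rho_T(1)=1+O(\eps),\qquad\rho_T(\cos)=Q+O(A^3\eps).
\end{equation}
Here the chaoses of order $0$ and $1$ contribute nothing to $\rho_T(\cos)$, and
\[
Q=\frac{A^2}4\int_0^T\!\!\int_0^te^{-(T-t)}\big(e^{-\zeta^2(t-s)}+e^{-(\zeta+1)^2(t-s)}\big)\,dY_s\,dY_t .
\]
Only the part of $Q$ with both times in step $r$ is correlated with $\Xi_r$. Hence, uniformly in $r$,
\[
\tilde E[\Xi_rQ]=\tfrac12A^2\kappa\big(e^{-(T-t_r)}v_0+o(1)\big).
\]
Bessel's inequality and \eqref{orth} give $\tilde E\operatorname{Var}(Q\mid\mathcal G_{m,N})\ge cA^4\kappa$.

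Let $Q'$ be a conditionally independent copy of $Q$ given $\mathcal G_{m,N}$. Then $\tilde E(Q-Q')^2\ge cA^4\kappa$. Since $Q$ lies in the second chaos, $\tilde E(Q-Q')^4\le C(\tilde EQ^2)^2\le CA^8\kappa^2$. By the Paley--Zygmund inequality, there is $c_1>0$ with $\tilde P(|Q-Q'|\ge2c_1A^2\eps)\ge2c_1$. The pairs $(Q,V)$ and $(Q',V)$ have the same law, so
\[
\tilde P\big(|Q-V|\ge c_1A^2\eps\big)\ge c_1
\]
for every $\mathcal G_{m,N}$-measurable $V$.

By \eqref{circle} and Chebyshev's inequality,
\[
\tilde P\big(|\pi_T(\cos)-Q|\ge\tfrac12c_1A^2\eps\big)\le Ca_0^2+o(1).
\]
Moreover, $P$ and $\tilde P$ differ by $O(\eps)$ in total variation on $\mathcal F_T$. For a small fixed $a_0$ and large $N$, we conclude that
\[
P\big(|\pi_T(\cos)-V|\ge\tfrac12c_1A^2\eps\big)\ge\tfrac12c_1 .
\]
Since $A^2\eps\ge ca_0^2\kappa^{1/2+\beta}$, this proves \eqref{low2}.
\end{proof}

\section{Conclusion and discussion}

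Under H1--H3, the smoothness $\beta$ determines the best worst case order attainable from iterated integrals of bounded length on a uniform grid. At positive times it is $(1+\beta)/2$ for the density. It is $1/2+\beta$ for conditional expectations of smooth bounded functions, when the initial density lies in a weighted $H^\beta$ space. The order $1/2$ of \cite{ZZCC} is the endpoint $\beta=0$ of this scale. Correlated noise and point process observations do not lower either exponent.

Our upper bounds concern the scheme \eqref{scheme} and not the splitting-up scheme of \cite{ZZCC}. They need strong parabolicity, bounded coefficients and smooth dependence on $y$, and we have not optimized $\theta_0$. In the lower bounds the sensor depends on $N$, so an individual model may admit a higher order. Unbounded sensors, adaptive grids and truncation of the spatial domain are not treated here.

\end{document}
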